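# The Radius of Solidity of a Convex Cone in a Banach Space: Two-Sided Estimates with Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem and Seeger proved that a solid closed convex cone $K$ in a normed space remains solid under gap perturbations smaller than $\varphi(K)/(1+\varphi(K))$, where $\varphi$ is the Frobenius solidity coefficient. We replace this threshold by an index $\chi(K)$ that is never smaller. The ratio between the two is unbounded in every infinite dimensional normed space. In a Banach space, the gap distance from $K$ to the nonsolid cones lies between $\chi(K)$ and $\sqrt{2\chi(K)}$. In a Hilbert space, it equals $\chi(K)$ whenever $K$ contains its dual cone. In an infinite dimensional Hilbert space the exponent $1/2$ cannot be increased, either for $\chi$ or for any other valid threshold that is monotone under inclusion.

Mathematics Subject Classifications: 46B20, 46B40, 52A05.

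Key Words: Convex cones, radius of solidity, modulability index, distortion.

## 1 Introduction

How far can one move a solid cone before its interior disappears? This paper strengthens the answer given by the robustness theorem of Iusem and Seeger [5, Theorem 5], proves a converse, and shows that the exponent in the converse is the best possible.

We first fix the notation, which mostly follows [5]. Throughout, $X$ is a real normed space of dimension at least two, with closed unit ball $B_X$ and unit sphere $S_X$. The symbol $\Xi(X)$ denotes the family of closed convex cones other than $\{0\}$ and $X$. The dual cone of $K$ is $K^+=\{y\in X^*:\langle y,x\rangle\ge0\ \forall x\in K\}$. The excess and the gap between two cones are

$$e(K,Q)=\sup_{x\in K\cap B_X}\operatorname{dist}[x,Q],\qquad \delta(K,Q)=\max\{e(K,Q),e(Q,K)\}.$$

A cone is *solid* if its interior is nonempty. The number under study is

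$$r_{\rm sol}(K)=\inf\{\delta(K,Q): Q\in\Xi(X)\text{ not solid}\}\in[0,1].$$

Replacing $\delta$ by the metric $\varrho(K,Q)=\operatorname{haus}(K\cap B_X,Q\cap B_X)$ gives the *radius of solidity* $\rho_{\rm sol}(K)$. One has $r_{\rm sol}\le\rho_{\rm sol}\le2r_{\rm sol}$, and $r_{\rm sol}=\rho_{\rm sol}$ in Hilbert spaces; see [5, Lemma 5] and its proof.

The Frobenius solidity coefficient and the modulability index are

$$\varphi(K)=\sup\{r\ge0: z+rB_X\subset K\text{ for some }z\in S_X\},$$

$$\mu(K)=\sup\{r\ge0: rB_X\subset\operatorname{co}[(K\cup-K)\cap B_X]\}.$$

Theorem 5 in [5] amounts to the inequality

$$\frac{\varphi(K)}{1+\varphi(K)}\le r_{\rm sol}(K).\tag{1}$$

In infinite dimension, (1) admits no quantitative converse: its left-hand side can tend to zero while the right-hand side stays above $1/5$ (Example 1). We use instead an index $\chi=\min\{\mu,\omega\}$, where $\omega$ accounts for a purely infinite dimensional way of losing solidity. Table 1 lists the results, for $K\in\Xi(X)$.

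| Setting | Conclusion | Reference |
|---|---|---|
| normed space | $\varphi/(1+\varphi)\le\chi\le r_{\rm sol}$ | Theorem 1 |
| Banach space | $\chi\le r_{\rm sol}\le\sqrt{2\chi}$ | Theorem 2 |
| Hilbert space | $\varphi\le\chi\le\rho_{\rm sol}\le\sqrt\chi$ | Theorem 3 |
| Hilbert space, $K^+\subset K$ | $\rho_{\rm sol}(K)=\chi(K)$ | Theorem 3 |
| infinite dimensional Hilbert space | exponent $1/2$ optimal; $\rho_{\rm sol}$ not monotone | Theorem 4 |

Table 1. Estimates for the distance to the nonsolid cones

Apart from [5], the closest earlier work concerns the radii of pointedness and normality in Euclidean and Hilbert spaces [6, 7]. By duality, those radii measure the distance to the non-modulable cones. In finite dimension these are exactly the nonsolid cones, but in infinite dimension the two problems differ. We do not obtain a closed formula for $r_{\rm sol}$ covering all cones. Theorem 4 shows that, in an infinite dimensional Hilbert space, no monotone expression can provide one, even up to a constant factor.

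## 2 Beyond the Frobenius Coefficient

### 2.1 Two Ways of Losing Solidity

We begin with a standard duality lemma, which goes back to Walkup and Wets [13].

**Lemma 1.** *Let $K,Q$ be closed convex cones in a normed space $X$, and let $y\in X^*$. Then,*

$$\operatorname{dist}[y,K^+]=\sup_{x\in K\cap B_X}\langle -y,x\rangle\qquad\text{and}\qquad e(K,Q)=e(Q^+,K^+).$$

*Proof.* The convex set $K^++rB_{X^*}$ is weak\* closed. By separation, it contains $y$ if and only if $\langle-y,x\rangle\le r\|x\|$ on $K$. This proves the first formula. Similarly, $\operatorname{dist}[x,Q]=\sup_{y\in Q^+\cap B_{X^*}}\langle-y,x\rangle$. Exchanging two suprema gives the second formula. □

For $K\in\Xi(X)$ and $y\in S_{X^*}$, the definition of $\mu$ and Lemma 1 yield

$$\mu(K)\le \sup_{x\in K\cap B_X}|\langle y,x\rangle|=e(K,\ker y)=\max\{\operatorname{dist}[y,K^+],\operatorname{dist}[-y,K^+]\}.\tag{2}$$

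We borrow three facts from [5]. Firstly, $\varphi/(1+\varphi)\le\mu$ in any normed space (Proposition 8 there). Secondly, $\varphi\le\mu$ in Hilbert spaces (Lemma 4 and Theorem 4 there). Thirdly, by Proposition 4 and Remark 1 there,

$$\mu(K)=\inf_{y\in S_{X^*}}e(K,\ker y)\qquad\text{if $K$ is solid.}\tag{3}$$

**Definition 1.** *A set $A\subset S_{X^*}$ is called evanescent if its weak\* closure contains the origin. For such a set we write*

$$P_A=\{x\in X:\langle y,x\rangle\ge0\ \ \forall y\in A\}.$$

The next lemma is a weak\* variant of the known description of denting points as extreme points of continuity; see [10] and, for cones, [3]. We include its short proof.

**Lemma 2.** *A closed convex cone $Q\ne X$ is nonsolid if and only if $Q^+$ contains a line or $Q^+\cap S_{X^*}$ is evanescent.*

*Proof.* If $z+rB_X\subset Q$ with $r>0$, then $\langle y,z\rangle\ge r\|y\|$ on $Q^+$. This excludes both alternatives.

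Suppose now that both alternatives fail. The weak\* closure $D$ of $Q^+\cap S_{X^*}$ is then a weak\* compact subset of $Q^+\setminus\{0\}$. Each $y\in D$ is positive at some point of $Q$, because $-y\notin Q^+$. By compactness, finitely many such points suffice for all of $D$. Their sum $z$ satisfies $r:=\min_{y\in D}\langle y,z\rangle>0$. The bipolar theorem gives $z+rB_X\subset Q$. □

### 2.2 Measuring the Degree of Solidity of a Convex Cone

The first alternative in Lemma 2 is controlled by $\mu$. The second one calls for another coefficient.

**Definition 2.** *For $K\in\Xi(X)$, set*

$$\omega(K)=\inf_{A\text{ evanescent}}e(K,P_A),\qquad \chi(K)=\min\{\mu(K),\omega(K)\}.$$

In finite dimension there are no evanescent sets, so $\omega=\infty$ and $\chi=\mu$. An explicit Hilbertian formula for $\omega$ is given in Proposition 1. In a general space, a convenient lower bound is

$$\kappa(K)=\sup\{r\ge0: rB_X\subset (K\cap B_X)+C\text{ for some compact }C\subset X\}.$$

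**Theorem 1.** *Let $X$ be a normed space and $K\in\Xi(X)$. Then,*

$$\chi(K)=\inf\{e(K,Q):Q\in\Xi(X)\text{ not solid}\},\tag{4}$$

$$\frac{\varphi(K)}{1+\varphi(K)}\le\min\{\mu(K),\kappa(K)\}\le\chi(K)\le r_{\rm sol}(K).\tag{5}$$

*In particular, every $Q\in\Xi(X)$ with $\delta(K,Q)<\chi(K)$ is solid.*

*Proof.* Let $Q\in\Xi(X)$ be nonsolid. By Lemma 2, either $Q\subset\ker y$ for some $y\in S_{X^*}$, or $Q=P_A$ with $A$ evanescent. In both cases $e(K,Q)\ge\chi(K)$.

If $K$ is nonsolid, the choice $Q=K$ shows that both sides of (4) vanish. If $K$ is solid, the remaining inequality in (4) follows from (3) and the nonsolidity of the cones $\ker y$ and $P_A$. The case $P_A=\{0\}$ is harmless, since then $e(K,P_A)=1\ge\mu(K)$. This proves (4) and the last inequality in (5).

Next we check that $\kappa\le\omega$. Let $rB_X\subset(K\cap B_X)+C$ with $C$ compact, let $A$ be evanescent, and let $\eta>0$. Bounded weak\* null nets converge uniformly on compact sets. Hence some $y\in A$ satisfies $|\langle y,\cdot\rangle|\le\eta$ on $C$, and

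$$r\le\sup_{x\in K\cap B_X}\langle-y,x\rangle+\eta\le e(K,P_A)+\eta.$$

Finally, $z+rB_X\subset K$ and $\|z\|=1$ imply $(z+rB_X)/(1+r)\subset K\cap B_X$. Taking a singleton for $C$ gives $\varphi/(1+\varphi)\le\kappa$. Together with $\varphi/(1+\varphi)\le\mu$, this completes (5). □

By (4) and (5), $\chi$ is monotone under inclusion, is nonexpansive on $(\Xi(X),\varrho)$, and vanishes exactly on the nonsolid cones. The gain over (1) is unbounded in every infinite dimensional space.

**Example 1.** Let $\dim X=\infty$ and $n\ge1$. By Dvoretzky's theorem [1], there are $y_1,\dots,y_n\in X^*$ such that

$$\|s\|_2\le\Big\|\sum_i s_iy_i\Big\|\le2\|s\|_2\qquad\forall s\in\mathbb R^n.$$

The cone $K=\{x:\langle y_i,x\rangle\ge0\ \forall i\}$ is solid, and $K^+$ is generated by the $y_i$. We claim that

$$\varphi(K)\le2/\sqrt n\qquad\text{and}\qquad\chi(K)\ge1/5.$$

If $z+rB_X\subset K$ and $\|z\|=1$, then $nr\le\langle\sum_i y_i,z\rangle\le2\sqrt n$. This is the first bound.

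Suppose that $y\in S_{X^*}$ and $c,c'\in K^+$ satisfy $\|y-c\|\le a$ and $\|y+c'\|\le a$. Then $(1-a)/2\le\|c\|/2\le\|c+c'\|\le2a$. By (2) and (3), $\mu(K)\ge1/5$.

Lastly, take a weak\* null net of unit functionals. Along a subnet, their nearest points in the finite dimensional cone $K^+$ converge to some $c$. The lower limit of the corresponding distances is at least $\max\{\|c\|,1-\|c\|\}$. Lemma 1 gives $\omega(K)\ge1/2$.

## 3 Solidity Index versus Radius of Solidity

Formula (4) produces a nonsolid cone that almost contains $K$. To bound $r_{\rm sol}(K)$ from above, we need one that is also almost contained in $K$.

In a Hilbert space we shall use the following symmetry, valid for nonzero vectors because both sides depend only on their angle:

$$\frac{\operatorname{dist}[x,\mathbb R_+w]}{\|x\|}=\frac{\operatorname{dist}[w,\mathbb R_+x]}{\|w\|}.\tag{6}$$

### 3.1 A Reverse Estimate in Banach Spaces

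The first construction flattens $K$ onto a hyperplane. Its Hilbertian version is dual to the estimates for the radii of pointedness and normality in [6, 7], and no novelty is claimed for it.

**Lemma 3.** *Let $K\in\Xi(X)$ be solid. Then $r_{\rm sol}(K)/(1+r_{\rm sol}(K))\le\mu(K)$. If $X$ is a Hilbert space, then $r_{\rm sol}(K)\le\mu(K)$.*

*Proof.* We may suppose $\mu(K)<1$. Take $a\in\,]\mu(K),1[$. By (3), there are $y\in S_{X^*}$ and $z\in X$ with $\langle y,z\rangle=1$ and $\|z\|\,e(K,\ker y)\le a$. The map $Tx=x-\langle y,x\rangle z$ satisfies

$$\|x-Tx\|\le a\|x\|\le\frac a{1-a}\|Tx\|\qquad\forall x\in K.$$

Thus $Q=\operatorname{cl}T(K)\subset\ker y$ is a nonzero nonsolid cone, with $e(K,Q)\le a$ and $e(Q,K)\le a/(1-a)$. In a Hilbert space, (6) gives $\operatorname{dist}[Tx,\mathbb R_+x]\le a\|Tx\|$, so $e(Q,K)\le a$. Let $a$ decrease to $\mu(K)$. □

The second construction intersects $K$ with a cone $P_A$. The duality argument is in the spirit of Jameson's work on pairs of wedges [8].

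**Theorem 2.** *Let $X$ be a Banach space and $K\in\Xi(X)$. Then,*

$$\mu(K)\,r_{\rm sol}(K)\le\chi(K),\tag{7}$$

$$\chi(K)\le r_{\rm sol}(K)\le\sqrt{2\chi(K)}.\tag{8}$$

*Proof.* We may assume that $K$ is solid. Write $\mu=\mu(K)$. Inequality (7) is trivial if $\omega(K)\ge\mu$. Otherwise take $\varepsilon\in\,]\omega(K),\mu[$ and a cone $P=P_A$ with $e(K,P)\le\varepsilon$.

For $u\in P^+$, Lemma 1 gives $\operatorname{dist}[u,K^+]\le\varepsilon\|u\|$. Since $\varepsilon<\mu$, relation (2) forces $\operatorname{dist}[-u,K^+]\ge\mu\|u\|$. In other words,

$$\|c+u\|\ge\mu\|u\|\qquad\forall c\in K^+,\ u\in P^+.\tag{9}$$

If $\|c+u\|\le R$, it follows that $\|c\|,\|u\|\le R(1+1/\mu)$. Hence $K^++P^+$ meets each ball $RB_{X^*}$ in a weak\* compact set. By the Krein-Šmulian theorem, $K^++P^+$ is weak\* closed, and so it equals $(K\cap P)^+$. By (9),

$$\operatorname{dist}[c+u,K^+]\le\varepsilon\|u\|\le\frac\varepsilon\mu\|c+u\|.$$

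Lemma 1 now gives $\delta(K,K\cap P)=e(K,K\cap P)\le\varepsilon/\mu<1$. In particular $K\cap P\ne\{0\}$. This cone is nonsolid, so letting $\varepsilon$ decrease to $\omega(K)$ proves (7).

With $r=r_{\rm sol}(K)\le1$, Lemma 3 and (7) yield $\chi(K)\ge r^2/(1+r)\ge r^2/2$. This and (5) prove (8). □

### 3.2 Exact Formulas in Hilbert Spaces

A Hilbert space is identified with its dual. We write $t_\pm=\max\{\pm t,0\}$, and apply this notation coordinatewise to sequences.

**Proposition 1.** *Let $X$ be an infinite dimensional Hilbert space and $K\in\Xi(X)$. Then,*

$$\omega(K)=\inf_{\{u_n\}}\ \sup_{x\in K\cap B_X}\Big(\sum_{n=1}^\infty\langle u_n,x\rangle_-^2\Big)^{1/2},\tag{10}$$

*where $\{u_n\}$ ranges over the orthonormal sequences in $X$.*

*Proof.* An orthonormal sequence $A=\{u_n\}$ is evanescent, and the square root in (10) equals $\operatorname{dist}[x,P_A]$. This gives the inequality $\le$.

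Conversely, let $A$ be evanescent and $\eta>0$. Choose $y_n\in A$ successively, with projection on the span of the preceding vectors so small that the Gram-Schmidt sequence $\{u_n\}$ satisfies $\|u_n-y_n\|\le2^{-n}\eta$. Let $s\ge0$ be finitely supported with $\|s\|_2\le1$. The vector $y=\sum s_ny_n$ lies in $P_A^+$ and is within $\eta$ of $\sum s_nu_n$. For $x\in K\cap B_X$ one gets

$$-\sum_ns_n\langle u_n,x\rangle\le\eta-\langle y,x\rangle\le\eta+(1+\eta)\,e(K,P_A).$$

Take the supremum over $s$ and $x$, and let $\eta\to0$. □

**Theorem 3.** *Let $X$ be a Hilbert space and $K\in\Xi(X)$. Then,*

$$\varphi(K)\le\chi(K)\le\rho_{\rm sol}(K)\le\sqrt{\chi(K)}.$$

*If $K^+\subset K$, or if $\mu(K)\le\omega(K)$, then*

$$\rho_{\rm sol}(K)=\min\{\mu(K),\omega(K)\}.\tag{11}$$

*Proof.* We may assume that $K$ is solid. Let $z+rB_X\subset K$ with $\|z\|=1$ and $0<r<1$. If $v\perp z$ and $\|v\|=r$, the unit vector $x=\sqrt{1-r^2}\,z+v$ lies in $K$, because $\|z-\sqrt{1-r^2}\,x\|=r$. By convexity, $rB_X\subset(K\cap B_X)+[-2,2]z$. Thus $\varphi\le\kappa$. Since also $\varphi\le\mu$, (5) gives $\varphi\le\chi$.

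Lemma 3 and (7) yield $\rho_{\rm sol}^2\le\mu\rho_{\rm sol}\le\chi$. Lemma 3 and (5) also give (11) when $\mu(K)\le\omega(K)$.

It remains to treat the case $K^+\subset K$ and $\omega(K)<\mu(K)$. Take $\varepsilon\in\,]\omega(K),1[$ and $P=P_A$ with $e(K,P)\le\varepsilon$. Let $u\in P^+\setminus\{0\}$. By Lemma 1, some ray of $K^+$ is within $\varepsilon\|u\|$ of $u$. By (6) and a rescaling, that ray contains a vector $c'\ne0$ with $\|u-c'\|\le\varepsilon\|c'\|$. For any $c\in K^+$ we have $\langle c,c'\rangle\ge0$, whence

$$\|(c+u)-(c+c')\|\le\varepsilon\|c'\|\le\varepsilon\|c+c'\|.$$

A second use of (6) gives $\operatorname{dist}[c+u,K^+]\le\varepsilon\|c+u\|$. Since $(K\cap P)^+=\operatorname{cl}(K^++P^+)$, Lemma 1 yields $\delta(K,K\cap P)\le\varepsilon<1$. Therefore $\rho_{\rm sol}(K)\le\omega(K)$. □

Both terms in (11) are needed.

**Example 2.** Let $X=\mathbb R\times\ell_2$ and $0<a<1$. Consider

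$$K=\{(t,x):x_n\ge-at\ \ \forall n\},\qquad K'=\{(t,x):\|x_-\|\le at\}.$$

Both cones contain the self-dual cone of nonnegative vectors. Hence each contains its own dual and, by (3), has modulability index at least $1/\sqrt2$.

If $(t,x)$ is a unit vector and $(t,x)+rB_X\subset K$, then $r\le at+x_n$ for all $n$. So $\varphi(K)\le a$. On the other hand, every orthonormal sequence in $X$ has a subsequence whose partial sums are bounded in the supremum norm. Thus the unit vectors $u=M^{-1/2}\sum_{k\le M}u_{n_k}$ satisfy $\|u\|_\infty\to0$ as $M\to\infty$. Since

$$-u+(1+1/a)\|u\|_\infty(1,0)\in K,$$

formula (10) gives $\omega(K)=1$. Consequently $\rho_{\rm sol}(K)=\mu(K)\ge1/\sqrt2$, however small $a$ is.

For $K'$, put $b=a/\sqrt{1+a^2}$. The ball of radius $b$ around $(1,0)$ lies in $K'$, and the canonical basis of $\ell_2$ in (10) gives $\omega(K')\le b$. Hence $\rho_{\rm sol}(K')=\omega(K')=b<\mu(K')$.

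### 3.3 From Solidity to Sharpness

Let $\nu$ and $\rho_{\rm sh}$ be the normality index and the radius of sharpness defined in [5]. In a reflexive Banach space, $K\in\Xi(X)$ is sharp exactly when $K^+$ is solid, and $\nu(K)=\mu(K^+)$ [5, Proposition 11 and Theorem 6]. By Lemma 1, the bijection $K\mapsto K^+$ preserves $\delta$. Theorems 2 and 3 therefore have the following dual form.

**Corollary 1.** *Let $X$ be a reflexive Banach space, $K\in\Xi(X)$, and $s=\min\{\nu(K),\omega(K^+)\}$. The gap distance from $K$ to the nonsharp elements of $\Xi(X)$ lies between $s$ and $\sqrt{2s}$. If $X$ is a Hilbert space and $K\subset K^+$, then $\rho_{\rm sh}(K)=s$.*

## 4 The Square Root Cannot Be Avoided

One might expect (11) to hold for every cone in a Hilbert space, as it does in finite dimension. In fact it fails by as much as Theorem 3 permits, up to logarithmic factors.

**Theorem 4.** *Let $X$ be an infinite dimensional Hilbert space. For every sufficiently large integer $m$, there are solid cones $K\subset\widehat K$ in $\Xi(X)$ such that*

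$$\rho_{\rm sol}(\widehat K)\le\frac{10\sqrt{\ln m}}m\qquad\text{and}\qquad\rho_{\rm sol}(K)\ge\frac{10^{-6}}{\sqrt m\,(\ln m)^3}.\tag{12}$$

**Corollary 2.** *Let $X$ be an infinite dimensional Hilbert space. Let $f:\Xi(X)\to\mathbb R_+$ be nondecreasing under inclusion, with $f\le\rho_{\rm sol}$. Then no estimate $\rho_{\rm sol}\le Cf^\beta$ holds on $\Xi(X)$ with constants $C>0$ and $\beta>1/2$. This applies in particular to $f=\chi$.*

*Proof.* Use $f(K)\le f(\widehat K)\le\rho_{\rm sol}(\widehat K)$ and let $m\to\infty$ in (12). □

The rest of the section proves Theorem 4. We first build finitely many vectors whose nonnegative combinations are nearly nonnegative, but which no small linear correction makes nonnegative. We then place an approximate copy of them in every nonnegative block sequence of $\ell_2$. Put

$$L=\sqrt{6\ln m},\qquad d=\lceil11L^6\rceil,\qquad N=2^d,$$

with $m\ge576$ so large that $m\ge24d$. Note that $N\ge m^3$ and $L\ge2$. Unlabelled norms below are Hilbertian.

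### 4.1 A Finite Dimensional Obstruction

The configuration below is akin to the dual certificates for the nonnegative nuclear norm in [2]. A related separation between rank and nonnegative rank appears in [9]. No result from these papers is used.

Choose unit vectors $v_1,\dots,v_m\in\mathbb R^d$ with $\langle v_i,v_j\rangle\le1/(4L^2)$ for $i\ne j$. They exist because, for independent random vectors with entries $\pm d^{-1/2}$, Hoeffding's inequality bounds the failure probability of each pair by $\exp(-d/(32L^4))\le m^{-2}$.

Enumerate $\{-1,1\}^d$ as $g_1,\dots,g_N$. Equip $\mathbb R^N$ with the inner product $\langle a,a'\rangle_N=N^{-1}\sum_na(n)a'(n)$ and the associated norm $|\cdot|_N$. Define

$$\xi_i(n)=\langle v_i,g_n\rangle,\qquad a_i(n)=\tfrac12+\xi_i(n).$$

Under the uniform distribution, the first three moments of $\xi_i$ are $0,1,0$, and the fourth is at most $3$. Hence $|a_i|_N^2=5/4$. Also $|a_i(n)|\le2\sqrt d$.

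**Lemma 4.** *Let $t\in\mathbb R^m_+$ and $S\subset\{1,\dots,m\}$, and let $t_S$ be the restriction of $t$ to $S$. Then the set*

$$E_S=\Big\{n:\sum_{i\in S}t_ia_i(n)<-L\|t_S\|\Big\}$$

*has at most $N/m^3$ elements.*

*Proof.* Let $V=\sum_{i\in S}t_iv_i$. Then $\|V\|^2\le\|t_S\|^2+\|t_S\|_1^2/(4L^2)$, so $L\|V\|\le L\|t_S\|+\|t_S\|_1/2$. Hence $n\in E_S$ implies $\langle V,g_n\rangle<-L\|V\|$. By Hoeffding's inequality, the proportion of such $n$ is at most $\exp(-L^2/2)=m^{-3}$. □

**Lemma 5.** *Let $p_1,\dots,p_m\in\mathbb R^N$ satisfy $a_i+p_i\ge0$ coordinatewise. If $|\sum_it_ip_i|_N\le\Delta\|t\|$ for all $t\in\mathbb R^m_+$, then $\Delta\ge\sqrt m/(5d)$.*

*Proof.* The nonnegative vectors $M_i=(1-\xi_i)^2$ satisfy $\langle a_i,M_i\rangle_N=-1$ and $|M_i|_N^2\le10$. In particular, $\langle p_i,M_i\rangle_N\ge1$.

All the $M_i$ lie in the space of polynomials of degree at most two on $\{-1,1\}^d$, whose dimension is at most $d^2$. Let $\Pi$ be the orthogonal projection onto this space. Splitting $t=t_+-t_-$ shows that the operator $t\mapsto\sum_it_i\Pi p_i$ has norm at most $\sqrt2\Delta$. Its rank is at most $d^2$, so $\sum_i|\Pi p_i|_N^2\le2d^2\Delta^2$. The conclusion follows from

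$$m\le\sum_i\langle\Pi p_i,M_i\rangle_N\le\sqrt{20m}\;d\Delta.\qquad\square$$

### 4.2 The Use of Distortion

We rely on the solution of the distortion problem by Odell and Schlumprecht [12], in the following form provided by their construction:

> *For every $\theta>0$ there are subsets $C_1,C_2,\dots$ of the unit sphere of $\ell_2$, each at distance zero from every infinite dimensional closed subspace, such that $\langle|u|,|v|\rangle\le\theta$ whenever $u\in C_k$, $v\in C_l$ and $k\ne l$.*

Here $|u|$ is the coordinatewise absolute value. Take $\theta=1/(mN)$, and let $D_k$ be a countable dense subset of $\{|u|:u\in C_k\}$. These sets of nonnegative unit vectors have two properties.

(D1) For at most $mN$ vectors $u_j$ taken from distinct sets $D_k$, and real numbers $c_j$, one has $\|\sum_jc_ju_j\|^2\le2\sum_jc_j^2$.

(D2) Let $w_1,w_2,\dots$ be nonnegative unit vectors with successive finite supports. For every $k$ and $\eta>0$, some finite combination $\sum_js_jw_j$, with $s\ge0$ and $\|s\|=1$, is within $\eta$ of a point of $D_k$.

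Property (D1) follows by expanding the square. Property (D2) follows from the quoted theorem and the identity $|\sum s_jw_j|=\sum|s_j|w_j$.

We now use the coding device of Maurey and Rosenthal [11], in the way it is combined with asymptotic sets by Gowers and Maurey [4]. Fix an injection $k(\cdot)$ from the finite sequences in $\bigcup_kD_k$, including the empty one, into the positive integers. A *branch* is a sequence $b=(u^b_1,\dots,u^b_N)$ such that

$$u^b_n\in D_{k(u^b_1,\dots,u^b_{n-1})}\qquad(1\le n\le N).$$

There are countably many branches. For each branch $b$ and each $i\le m$, put

$$\lambda_{b,i}=\frac1{\sqrt N}\sum_{n=1}^Na_i(n)\,u_n^b.$$

By (D1), $\|\lambda_{b,i}\|\le2$. The coding ensures that near nonnegativity survives when different branches are mixed.

**Lemma 6.** *Let $\{t_{b,i}\}$ be a finitely supported family of nonnegative numbers. Define $t\in\mathbb R^m_+$ by $t_i=\sum_bt_{b,i}$. Then,*

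$$\Big\|\Big(\sum_{b,i}t_{b,i}\lambda_{b,i}\Big)_-\Big\|\le2L\|t\|.$$

*Proof.* The sum is a convex combination of vectors of the form $\sum_it_i\lambda_{b_i,i}$, with one branch $b_i$ for each $i$. Since $\lambda\mapsto\|\lambda_-\|$ is convex, it suffices to consider one such vector.

For $0\le n\le N$, let $\mathcal P_n$ be the partition of $\{1,\dots,m\}$ in which $i$ and $j$ are equivalent when $b_i$ and $b_j$ share their first $n$ terms. Each partition refines the previous one. So $\mathcal P_n\ne\mathcal P_{n-1}$ for at most $m$ values of $n$, and at most $2m$ distinct classes $S$ occur altogether. Let $E$ consist of these values of $n$ together with the sets $E_S$ for all these classes. By Lemma 4,

$$|E|\le m+2N/m^2\le3N/m^2.$$

By (D1), applied to each branch separately, the terms with $n\in E$ add up to a vector of norm at most

$$\sum_it_i\,\big(8d|E|/N\big)^{1/2}\le(24d/m)^{1/2}\|t\|\le\|t\|.$$

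For $n\notin E$ and $S\in\mathcal P_n$, let $u_{n,S}$ be the common $n$-th term of the branches $b_i$ with $i\in S$. The remaining terms satisfy, coordinatewise,

$$\frac1{\sqrt N}\sum_{n\notin E}\sum_{S\in\mathcal P_n}\Big(\sum_{i\in S}t_ia_i(n)\Big)u_{n,S}\ \ge\ -\frac L{\sqrt N}\sum_{n\notin E}\sum_{S\in\mathcal P_n}\|t_S\|\,u_{n,S}.$$

Since $\mathcal P_n=\mathcal P_{n-1}$ for $n\notin E$, distinct pairs $(n,S)$ correspond to distinct initial segments $(u_1^{b_i},\dots,u_{n-1}^{b_i})$. The vectors $u_{n,S}$, at most $mN$ in number, therefore come from distinct sets $D_k$. By (D1), the right-hand side has norm at most $\sqrt2L\|t\|$. Finally, $1+\sqrt2L\le2L$. □

### 4.3 Construction of the Cones

Write $X=\mathbb R\times Z\times\ell_2$ as an orthogonal sum, with $Z$ infinite dimensional. In $Z$ choose an orthonormal family consisting of vectors $f_i$ and $f_{b,i}$, where $i\le m$ and $b$ runs over the branches. Set

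$$x_{b,i}=\big(0,\ f_i+f_{b,i},\ \lambda_{b,i}/m\big),\qquad x_b(s)=\sum_{i=1}^ms_ix_{b,i}.$$

Note that $\|x_b(s)\|\le(\sqrt2+2/\sqrt m)\|s\|\le2\|s\|$. Define

$$\begin{aligned}
K_0&=\{(h,z,\lambda):\ \|z\|\le h,\ \ \sqrt m\,\|\lambda\|\le h,\ \ m\|\lambda_-\|\le h\},\\
K&=\operatorname{cl}\big(K_0+\operatorname{cone}\{x_{b,i}\}\big),\\
\widehat K&=\operatorname{cl}\big(K+\{(0,0,\lambda):\lambda\ge0\}\big).
\end{aligned}$$

These convex cones lie in the half-space $h\ge0$ and have $(1,0,0)$ as an interior point. A dense subset of $K$ is formed by the finite sums

$$x=(h,z,\lambda)=(h,z_0,\lambda_0)+\sum_{c,i}t_{c,i}x_{c,i},\qquad(h,z_0,\lambda_0)\in K_0,\quad t_{c,i}\ge0.\tag{13}$$

As before, $t_i=\sum_ct_{c,i}$. Let $\Lambda:X\to\ell_2$ be the projection onto the last factor.

**Lemma 7.** *For every $x\in K$, every branch $b$, and every $s\in\mathbb R^m$,*

$$\|\Lambda(x-x_b(s))\|\le\frac8{\sqrt m}\,\|x-x_b(s)\|.$$

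*Proof.* It suffices to take $x$ as in (13). Let $R=\sqrt2\,\|x-x_b(s)\|$ and

$$w=z-z_0-\sum_is_i(f_i+f_{b,i}).$$

Then $h\le R$ and, since $\|z_0\|\le h$, also $\|w\|\le R$. The coordinates of $w$ along $f_{b,i}$ and $f_i$ are $\alpha_i=t_{b,i}-s_i$ and $\alpha_i'=t_i-s_i$. Thus $\sum_{c\ne b}t_{c,i}=\alpha_i'-\alpha_i$, and

$$\|\Lambda(x-x_b(s))\|\le\frac h{\sqrt m}+\frac2m\sum_i\big(2|\alpha_i|+|\alpha_i'|\big)\le\frac{(1+2\sqrt5)R}{\sqrt m}.$$

It remains to note that $\sqrt2(1+2\sqrt5)<8$. □

*Proof of Theorem 4.* We proceed in four steps.

*Step 1: the upper bound.* For $x$ as in (13), one has $\|t\|\le\|z-z_0\|\le\|z\|+h$. Lemma 6 gives

$$m\|\lambda_-\|\le h+2L(\|z\|+h)\le4L\,(h^2+\|z\|^2)^{1/2}.$$

The resulting inequality survives increasing $\lambda$ and taking limits, so it holds on $\widehat K$. The cone $\widehat Q=\{(h,z,\lambda)\in\widehat K:\lambda\ge0\}$ belongs to $\Xi(X)$. It is nonsolid, because the nonnegative cone of $\ell_2$ is. For $x\in\widehat K$ one has $x+(0,0,\lambda_-)\in\widehat Q$. Hence $\delta(\widehat K,\widehat Q)\le4L/m$, which proves the first half of (12).

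*Step 2: the dual of a nearby nonsolid cone.* Put

$$\gamma=\frac1{250\,d\sqrt m}.$$

Since $d\le2400(\ln m)^3$, the second half of (12) follows if we show that $\rho_{\rm sol}(K)\ge\gamma$. Suppose, for a contradiction, that some nonsolid $Q\in\Xi(X)$ satisfies $\delta(K,Q)\le\gamma$.

Let $q=(q_0,\zeta,\psi)$ be a unit vector in $Q^+$. Then $\langle q,x\rangle\ge-\gamma\|x\|$ on $K$. We test this at

$$x=\Big(1,\ -\frac\zeta{\|\zeta\|},\ \frac{\psi_-}{\sqrt m\,\|\psi_-\|}\Big)\in K_0,$$

where $0/0$ is read as $0$. Since $\|x\|\le2$, we obtain

$$\|\zeta\|+\|\psi_-\|/\sqrt m\le q_0+2\gamma.\tag{14}$$

If $-q$ also belonged to $Q^+$, then (14) for $\pm q$ would give $|q_0|\le2\gamma$ and $\|\zeta\|+\|\psi\|\le4\gamma\sqrt m$. This is incompatible with $\|q\|=1$. By Lemma 2, $Q^+\cap S_X$ is evanescent.

*Step 3: a branch adapted to $Q$.* Fix $\eta\in\,]0,\gamma[$ and an orthonormal basis of $Z$. By evanescence and truncation, we can successively choose vectors $(0,\zeta_j,\psi_j)$, $j\ge1$, such that:

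- the $j$-th vector is within $2^{-j-1}\eta$ of a point of $Q^+\cap S_X$;
- the $\zeta_j$ have disjoint finite supports, and the $\psi_j$ have successive finite supports.

By (14), $\|\zeta_j\|+\|(\psi_j)_-\|/\sqrt m\le3\gamma$. Consequently $\|(\psi_j)_+\|\ge3/4$. Let

$$y_j=(0,\zeta_j,\psi_j)/\|(\psi_j)_+\|.$$

Every finite combination $Y=\sum s_jy_j$, with $s\ge0$ and $\|s\|=1$, has the form $Y=(0,\zeta,\psi)$ with

$$\|\zeta\|\le4\gamma,\qquad\|\psi_+\|=1,\qquad\|\psi_-\|\le1,\qquad\operatorname{dist}[Y,Q^+]\le\eta.\tag{15}$$

Apply (D2) $N$ times to the sequence $\{(\Lambda y_j)_+\}$. At each stage use only indices $j$ beyond those already used, and take the set $D_k$ prescribed by the terms already chosen. This produces a branch $b$ and disjointly supported vectors $Y_1,\dots,Y_N$ satisfying (15), with

$$\|u_n^b-(\Lambda Y_n)_+\|\le\eta\qquad(1\le n\le N).$$

Define $T:X\to\mathbb R^N$ by $(Tx)(n)=\sqrt N\langle Y_n,x\rangle$. Bessel's inequality and (15) give

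$$|T(h,z,\lambda)|_N\le4\gamma\|z\|+\sqrt2\,\|\lambda\|.\tag{16}$$

The last condition in (15) gives

$$(Tx)(n)\ge-\sqrt N\,\eta\,\|x\|\qquad\forall x\in Q.\tag{17}$$

Moreover, $\langle\Lambda Y_n,(\Lambda Y_l)_+\rangle$ equals $1$ if $n=l$ and $0$ otherwise. Therefore

$$\big|(T(0,0,\lambda_{b,i}))(n)-a_i(n)\big|\le2\sqrt{2d}\,N\eta.\tag{18}$$

*Step 4: the contradiction.* Choose $x_i'\in Q$ with $\|x_i'-x_{b,i}\|\le2\gamma$. For $t\in\mathbb R^m_+$, the vector $x'(t)=\sum_it_ix_i'$ lies in $Q$, and

$$\|x'(t)-x_b(t)\|\le2\gamma\sqrt m\,\|t\|,\qquad\|x'(t)\|\le3\|t\|.$$

Hence some $x\in K$ is within $3\gamma\|t\|$ of $x'(t)$. Applying Lemma 7 to this $x$ yields

$$\|\Lambda(x'(t)-x_b(t))\|\le3\gamma\|t\|+\frac8{\sqrt m}\big(3\gamma+2\gamma\sqrt m\big)\|t\|\le20\gamma\|t\|.\tag{19}$$

Put $p_i=T\big(mx_i'-(0,0,\lambda_{b,i})\big)$. From (16) and (19),

$$\Big|\sum_it_ip_i\Big|_N\le m\big(12\gamma+20\sqrt2\,\gamma\big)\|t\|\le41m\gamma\|t\|\qquad\forall t\in\mathbb R^m_+.$$

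By (17) and (18), $a_i(n)+p_i(n)+C\eta\ge0$ for all $i$ and $n$, where $C$ depends only on $m$. Lemma 5, applied to the vectors $p_i+C\eta(1,\dots,1)$, gives

$$\frac{\sqrt m}{5d}\le41m\gamma+C\sqrt m\,\eta=\frac{41}{250}\,\frac{\sqrt m}d+C\sqrt m\,\eta.$$

This is false for small $\eta$, and the proof is complete. □
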